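# Oblivious reconstruction and the Gaussian width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vectors from a compact set $T\subset\mathbb R^n$ are encoded by a random map that does not know the position of $T$. A decoder that knows it must reconstruct all of them with error less than $\rho$. We prove that every measurable encoder needs at least a constant times $H(T,3\rho)$ bits, where $H(T,r)$ is the metric entropy at scale $r$ plus the squared Gaussian width of the directions of the chords of length at least $r$. If $T$ is connected, for instance star-shaped, then rounding and hashing subgaussian measurements attains this bound up to constant factors in $\rho$ and in the number of bits. For other sets it does so up to a further logarithmic factor. We also show that, for any $T$ and $v\in T$, a nonlinear oblivious map preserving the distances from $v$ with constant distortion needs, up to a constant factor, as many coordinates as a subgaussian matrix. Both results rest on a hitting theorem: a random rotation of an arbitrary subset of the sphere of Gaussian width $w$ meets a given Borel set of measure $e^{-cw^2}$ with probability at least $1-3e^{-cw^2}$.

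**Résumé**

**Reconstruction aveugle et largeur gaussienne.** On minore, par l'entropie métrique et la largeur gaussienne, le nombre de bits nécessaires à tout codeur mesurable qui ignore la position d'un compact $T\subset\mathbb R^n$. Si $T$ est connexe, des mesures sous-gaussiennes arrondies puis hachées atteignent cette borne, à des constantes près. La preuve repose sur un principe du maximum sur le groupe des rotations.

---

This Note asks whether any random method of encoding can improve on subgaussian measurements. Mendelson, Pajor and Tomczak-Jaegermann [17,18] showed that scalar products with independent isotropic subgaussian vectors allow one to reconstruct the points of an arbitrary set $T\subset\mathbb R^n$, with an error controlled by a Gaussian width. Their method is *oblivious*: $T$ is used in decoding, but the measurements work equally well on every congruent copy of $T$. We keep only this feature. The encoder may be nonlinear and discontinuous, and may be designed for the shape of $T$, provided that it does not know where $T$ is placed.

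The lower bounds known to us restrict either the encoder or the set. For convex sets and Gaussian matrices, or matrices with independent entries, there are precise results in [3,11,21], and random hyperplane tessellations are treated in [8]. Arbitrary random linear maps are studied in [13] for a single vector and in [20] for a subspace. The bounds of [1,2,16] allow nonlinear maps, but concern specially chosen finite sets. Packing arguments apply to every set and every encoder with finitely many values, but they give only the metric entropy, which can be far smaller than the squared Gaussian width.

Here we prove a lower bound in terms of the Gaussian width that holds for each set and for all oblivious encoders. Let $B(T,\rho)$ be the least number of bits with which such an encoder determines all points of a compact set $T$ up to error $\rho$. When $T$ is connected we obtain, up to constant factors in the scale and in the estimate,
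$$B(T,\rho)\ \approx\ \log N(T,\rho)+\ell_*\Big(\Big\{\tfrac{s-t}{\|s-t\|}:\ s,t\in T,\ \|s-t\|\ge\rho\Big\}\Big)^2 .$$
The first term is the metric entropy, which is needed even if the position of $T$ is known. The second is the number of measurements required in [17]. The lower bound holds without connectedness (Theorem 8). One consequence is that Sudakov's inequality becomes an equivalence, for every compact set, when the entropy is replaced by $B$ (Corollary 10).

We also prove a converse to the almost isometric theorem of [17], which deals with real-valued data and is the source of robustness to noise. For preserving the distances from a given point of $T$, nonlinearity saves at most a constant factor in the dimension at constant distortion. At distortion $1+\varepsilon$ into Euclidean space it saves at most a factor of order $\log(1/\varepsilon)$, provided that the relevant width is at least $C\sqrt{\log(1/\varepsilon)}$. This last saving does occur (Theorem 9 and Remark 3).

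The mechanism is as follows. The points that receive the same data as a typical vector form a set that is not too small. Nothing else is known about this set, so one needs a randomly rotated copy of $T$ to hit an *arbitrary* target of given measure. We prove this by following the heat flow on $SO(n)$, and we begin with that argument.

Throughout, $c,C,c_0,\dots$ are positive absolute constants, $\|\cdot\|$ is the Euclidean norm, $\sigma$ is the uniform probability on $S^{n-1}$, $U$ is uniform on $SO(n)$, and $g$ is a standard Gaussian vector in $\mathbb R^n$.

**Definition 1.** For $S\subset\mathbb R^n$ put $\ell_*(S)=\mathbb E\sup_{x\in S}|\langle g,x\rangle|$, with $\ell_*(\emptyset)=0$. Let $N(T,\rho)$ be the largest number of points of $T$ with mutual distances at least $\rho$, and set
$$\Sigma_\rho(T)=\Big\{\frac{s-t}{\|s-t\|}:\ s,t\in T,\ \|s-t\|\ge\rho\Big\},\qquad H(T,\rho)=\log N(T,\rho)+\ell_*(\Sigma_\rho(T))^2 .$$

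A nonempty subset $S$ of the sphere satisfies $2/\pi\le\ell_*(S)^2\le n$. Our upper bounds use the following result of [17,18], which builds on [10,14]. A random vector $X$ is isotropic and $\psi_2$ with constant $\alpha$ if $\mathbb E\langle X,x\rangle^2=1$ and $\mathbb E\exp(\langle X,x\rangle^2/\alpha^2)\le2$ for all $x\in S^{n-1}$.

**Theorem 2.** *Let $\Gamma$ be a $k\times n$ matrix whose rows are independent copies of such a vector. Let $S\subset S^{n-1}$, $0<\varepsilon<1$ and $k\ge C(\alpha)\ell_*(S)^2/\varepsilon^2$. With probability at least $3/4$, every $x\in S$ satisfies $1-\varepsilon\le\|\Gamma x\|^2/k\le1+\varepsilon$.*

**Remark 1.** The restriction $k\le n$ in [17] can be removed by appending Gaussian coordinates to the rows. If $\widetilde T$ is the star-shaped hull of $T-T$, then $\widetilde T\cap\rho S^{n-1}=\rho\,\Sigma_\rho(T)$. Thus the parameter $r_k^*(\widetilde T)$ of [17] is the scale at which $\ell_*(\Sigma_\rho(T))^2$ falls below a constant times $k$.

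The hitting theorem uses a smoothed maximum. Smoothing a maximum in this way and integrating by parts is familiar from Gaussian comparison arguments [7]. Fix $x_1,\dots,x_N\in S^{n-1}$ and $\lambda\ge1$, and put $m=1+\log N$. For $y\in\mathbb R^N$ define
$$F(y,g)=\frac1m\log\sum_{i=1}^Ne^{m(y_i+\lambda\langle g,x_i\rangle)},\qquad \Psi(y)=\log\mathbb E\,e^{F(y,g)} .$$
The function $\Psi$ is smooth and increasing in each variable, and adding a number to all the $y_i$ adds the same number to $\Psi$. By Jensen's inequality,
$$\Psi(0)\ge\lambda\,\mathbb E\max_i\langle g,x_i\rangle. \tag{1}$$

The numbers $\pi_i=\partial_{y_i}F=\exp\big(m(y_i+\lambda\langle g,x_i\rangle-F)\big)$ sum to one. For a given $y$, let $Q$ be the following law of a triple $(g,I,J)$. The vector $g$ has density $e^{F-\Psi}$ with respect to the Gaussian measure, and given $g$ the indices $I,J$ are independent with law $(\pi_i)$. For vectors $b_1,\dots,b_N$ in a Euclidean space put
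$$\mathcal V(b)=\mathbb E_Q\|b_I-\mathbb E_Qb_I\|^2,\qquad \mathcal E(b)=\frac{m-1}2\,\mathbb E_Q\|b_I-b_J\|^2 .$$
Since $\partial_{y_j}\pi_i=m(\pi_i\delta_{ij}-\pi_i\pi_j)$, differentiation gives
$$\partial_i\Psi=Q(I=i),\qquad \sum_{i,j}\partial_{ij}\Psi\,\langle b_i,b_j\rangle=\mathcal V(b)+\mathcal E(b). \tag{2}$$

The main lemma bounds this Hessian from below on the families that will occur as gradients on $SO(n)$. Exterior powers of $\mathbb R^n$ carry their usual Euclidean norms, so that $\|b\wedge x\|\le\|b\|\,\|x\|$ for $b\in\Lambda^2\mathbb R^n$ and $x\in\mathbb R^n$.

**Lemma 3.** *Suppose that $y_i\le0$ for all $i$ and that $\Psi(y)\ge25\lambda^2$. If $b_i=a_i\wedge x_i$ with arbitrary $a_i\in\mathbb R^n$, then*
$$\mathcal V(b)+\mathcal E(b)\ge\tfrac1{100}\,\mathbb E_Q\|b_I\|^2 .$$

*Proof.* We may assume that $\mathbb E_Q\|b_I\|^2=1$ and $\mathcal V(b)<1/100$. Then $\bar b=\mathbb E_Qb_I$ has norm at least $0.99$. Some member $b_*$ of the family is within $0.1$ of $\bar b$, so $\|b_*\|\ge0.89$. Let $P$ be the orthogonal projection onto the two-dimensional subspace represented by $b_*$. By Chebyshev's inequality, the set $K=\{i:\|b_i-\bar b\|\le0.3\}$ satisfies $Q(I\in K)\ge8/9$.

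Let $i\in K$, let $j$ be arbitrary, and put $d=x_i-x_j$. Since $b_i\wedge x_i=b_j\wedge x_j=0$, we have $b_i\wedge d=(b_j-b_i)\wedge x_j$. Hence
$$\|b_*\|\,\|d-Pd\|=\|b_*\wedge d\|\le\|b_i-b_j\|+0.4\,\|d\| .$$
It follows that $\|d\|\le2\|Pd\|+2\|b_i-b_j\|/0.89$, and so
$$\|x_i-x_j\|^2\le8\|Px_i-Px_j\|^2+11\|b_i-b_j\|^2\qquad(i\in K). \tag{3}$$

The gradient of $\log(e^F\pi_i)$ in $g$ equals $\lambda x_i+\lambda(m-1)\big(x_i-\sum_j\pi_jx_j\big)$. Gaussian integration by parts therefore gives, for any $z_1,\dots,z_N\in\mathbb R^n$,
$$\mathbb E_Q\langle g,z_I\rangle=\lambda\,\mathbb E_Q\langle x_I,z_I\rangle+\lambda(m-1)\,\mathbb E_Q\langle x_I-x_J,z_I\rangle. \tag{4}$$
Taking $z_i=Px_i$ and using the symmetry between $I$ and $J$, we get $\lambda\,\mathcal E(Px)\le\mathbb E_Q\|Pg\|$. Another integration by parts, with $\|\nabla_gF\|\le\lambda$, yields
$$(\mathbb E_Q\|Pg\|)^2\le\mathbb E_Q\|Pg\|^2=2+\mathbb E_Q\langle Pg,\nabla_gF\rangle\le2+\lambda\,\mathbb E_Q\|Pg\| .$$
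Thus $\mathbb E_Q\|Pg\|\le2\lambda$ and $\mathcal E(Px)\le2$.

Next take $z_i=x_i\mathbf 1_K(i)$ in (4). As $\langle x_i-x_j,x_i\rangle=\frac12\|x_i-x_j\|^2$, inequality (3) gives
$$\mathbb E_Q\big[\langle g,x_I\rangle\mathbf 1_K(I)\big]\le\lambda\big(1+8\,\mathcal E(Px)+11\,\mathcal E(b)\big)\le\lambda\big(17+11\,\mathcal E(b)\big). \tag{5}$$
On the other hand, because $y_I\le0$,
$$\lambda\langle g,x_I\rangle\ge y_I+\lambda\langle g,x_I\rangle=\Psi+(F-\Psi)+\tfrac1m\log\pi_I .$$
The negative part of $F-\Psi$ has $Q$-expectation at most $\sup_{u\ge0}ue^{-u}<1$. The last term is nonpositive, with expectation at least $-(\log N)/m\ge-1$. Multiplying by $\mathbf 1_K(I)$ and using (5), we obtain
$$\tfrac89\cdot25\lambda^2-2\le\lambda^2\big(17+11\,\mathcal E(b)\big).$$
Since $\lambda\ge1$, this implies $\mathcal E(b)\ge1/4$. ∎

We can now prove the hitting theorem. Each point is allowed its own target, which is essential for the applications.

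**Theorem 4.** *Let $x_1,\dots,x_N\in S^{n-1}$, not necessarily distinct, and let $A_1,\dots,A_N\subset S^{n-1}$ be Borel sets of measure at least $\delta>0$. Then*
$$\mathbb P\big(Ux_i\notin A_i\ \text{for all } i\big)\le\delta^{-1}\exp\big(1-c_0\,\ell_*(\{x_1,\dots,x_N\})^2\big).$$

*Proof.* Let $V$ be the event in question and let $w=\mathbb E\max_i\langle g,x_i\rangle$. Since $\ell_*(\{x_i\})\le2w+1$, it suffices to prove that
$$\delta\,\mathbb P(V)\le e^{-w^2/20000}\qquad\text{when } w\ge50 .$$
We use $\Psi$ with $\lambda=w/50$.

For $p<q$ let $X_{pq}h(U)$ be the derivative at $\theta=0$ of $h\big(Ue^{\theta(e_pe_q^{\mathsf T}-e_qe_p^{\mathsf T})}\big)$. Put $\nabla h=\sum_{p<q}(X_{pq}h)\,e_p\wedge e_q$ and $\mathcal L=\sum_{p<q}X_{pq}^2$. The operator $\mathcal L$ is the bi-invariant Laplacian of $SO(n)$. Its heat semigroup commutes with right translations, so it preserves the class of functions that depend only on $Ux$, for a fixed $x$. By the chain rule, the gradient of such a function has the form $a\wedge x$ at every point.

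By inner regularity we may replace $V$ and the $A_i$ by compact subsets. These have open neighbourhoods $O$ and $O_i$ such that $Ux_i\notin O_i$ whenever $U\in O$. For small $\eta>0$, choose smooth functions $h_0$ on $SO(n)$ and $h_i$ on $S^{n-1}$ with values in $[\eta,1]$, equal to $1$ on $V$ and $A_i$ respectively, and equal to $\eta$ outside $O$ and $O_i$.

Let $u_0(\tau,U)$ and $u_i(\tau,U)$ solve $\partial_\tau u=\mathcal Lu$ with initial values $h_0(U)$ and $h_i(Ux_i)$. For $0\le i\le N$ put
$$y_i=200\log u_i\le0,\qquad b_i=\nabla y_i,\qquad\text{so that}\quad(\partial_\tau-\mathcal L)y_i=\|b_i\|^2/200 .$$
Consider $\Phi=y_0+\Psi(y_1,\dots,y_N)$. By (2),
$$(\partial_\tau-\mathcal L)\Phi=\frac{\|b_0\|^2+\mathbb E_Q\|b_I\|^2}{200}-\mathcal V(b)-\mathcal E(b). \tag{6}$$
At time zero, for each $U$, either $u_0=\eta$ or $u_1=\dots=u_N=\eta$. Hence $\Phi(0,\cdot)\le200\log\eta+\Psi(0)\le0$ if $\eta$ is small enough.

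We claim that $\Phi\le25\lambda^2$ at all times. Otherwise, for some $\kappa,\tau_1>0$, the maximum of $\Phi-\kappa\tau$ on $[0,\tau_1]\times SO(n)$ exceeds $25\lambda^2$. It is attained at a positive time, where
$$\partial_\tau\Phi\ge\kappa,\qquad \mathcal L\Phi\le0,\qquad b_0=-\mathbb E_Qb_I,\qquad \Psi\ge\Phi>25\lambda^2 .$$
The left side of (6) is then positive. The right side is nonpositive by Lemma 3, because $\|b_0\|^2\le\mathbb E_Q\|b_I\|^2$. This proves the claim.

As $\tau\to\infty$, each $u_i$ converges to its mean. Using (1), we get
$$200\log\mathbb P(V)+200\log\delta+\lambda w\le25\lambda^2 .$$
With $\lambda=w/50$, this is the required inequality. ∎

**Remark 2.** The theorem extends to infinite sets $S$ by passing to finite subsets. The order $\ell_*(S)^2$ is best possible for each $S$ with $\ell_*(S)\le c\sqrt n$. Indeed, the cap $\{z:z_1\ge C\ell_*(S)/\sqrt n\}$ has measure at least $e^{-C'\ell_*(S)^2}$, and by Markov's inequality $US$ misses it with probability at least $1/2$.

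The closest earlier result that we know is Neeman's [19]. By a semigroup argument, he showed that parallel half-spaces are the hardest targets when $U$ is replaced by a Gaussian matrix and all the $\langle x_i,x_j\rangle$ are nonnegative. For rotations, the gradients attached to two different points can coincide, since both may equal $x_i\wedge x_j$. The projection $P$ in Lemma 3 deals with this, and also with negative correlations. Related results for particular configurations appear in [9,12,15].

To apply Theorem 4 we must find large targets at a prescribed distance from a typical point. We use the following one-sided estimate, of the same type as the sampling theorem of Klartag and Regev [15]. Let $\sigma_x$ be the uniform probability on $S^{n-1}\cap x^\perp$.

**Lemma 5.** *If $1\le a\le c_1n$ and $A\subset S^{n-1}$ is a Borel set with $\sigma(A)\ge e^{-a}$, then*
$$\sigma\{x:\ \sigma_x(A)<e^{-C_1a}\}\le2e^{-c_1n}.$$

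*Proof.* Let $d=\lceil Ca\rceil$ with $C$ large, and take $c_1\le c_0/32$ so small that $d\le n/2$. Among the first $n-1$ coordinates choose $L=\lfloor(n-1)/d\rfloor$ disjoint blocks of size $d$; then $Ld\ge n/2$. Let $S_l$ be the copy of $\{\pm d^{-1/2}\}^d$ in the $l$-th block, and let $E_l$ be the event $US_l\cap A=\emptyset$. Since $\ell_*(S_l)^2=2d/\pi$, Theorem 4 gives $\mathbb P(E_l)\le e^{-c_0d/2}$.

For every set $\mathcal J$ of blocks,
$$\mathbb P\Big(\bigcap_{l\in\mathcal J}E_l\Big)\le\prod_{l\in\mathcal J}\mathbb P(E_l)^{1/2}.$$
This is a Brascamp–Lieb inequality from [4], going back to [6], and we recall its proof. Let $u_l$ be the heat flow started from $\mathbf 1_{E_l}+\eta$, and put $b_l=\nabla\log u_l$ and $W=\prod_{l\in\mathcal J}u_l^{1/2}$. Each $X_{pq}$ acts nontrivially on at most two of the $u_l$, so
$$(\partial_\tau-\mathcal L)W=W\Big(\tfrac12\sum\|b_l\|^2-\tfrac14\big\|\sum b_l\big\|^2\Big)\ge0 .$$
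Thus the mean of $W$ is nondecreasing. Compare $\tau\to0$ with $\tau\to\infty$, and let $\eta\to0$.

Consequently, the probability that at least $L/2$ of the events $E_l$ occur is at most $2^Le^{-c_0dL/8}\le e^{-c_0n/32}$. Now suppose that $\sigma_x(A)<2^{-d-2}$, and condition on $Ue_n=x$. Each point of $US_l$ then has law $\sigma_x$, so $E_l$ fails with probability at most $1/4$. By Markov's inequality, at least $L/2$ of the events occur with conditional probability at least $1/2$. The set of such $x$ therefore has measure at most $2e^{-c_0n/32}$. ∎

We turn to encoders. A *random map* is a map $f_\omega(x)$ that is jointly measurable in $(\omega,x)$. A *motion* is a rotation of $\mathbb R^n$ followed by a translation.

**Definition 6.** A random map $f:\mathbb R^n\to\{1,\dots,M\}$ is an *oblivious encoder of accuracy $\rho$ for $T$* if, for every motion $\phi$, the following holds with probability at least $1/2$:
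$$s,t\in T,\quad f(\phi s)=f(\phi t)\quad\Longrightarrow\quad\|s-t\|<\rho .$$
Let $B(T,\rho)$ be the least possible value of $\log_2M$.

On this event, a decoder that knows $f$ and $\phi T$ may answer with any point consistent with the data. Conversely, if some decoder has error less than $\rho/2$ on all of $\phi T$, then the implication holds.

Both of our lower bounds follow from one statement about maps into graphs. Graphs have no loops, and adjacency is denoted by $\sim$.

**Proposition 7.** *There are absolute constants $n_0,c_2,C$ with the following property. Let $n\ge n_0$, $v\in\mathbb R^n$, and let $Y\subset\mathbb R^n\setminus\{v\}$ be finite. For each $t\in Y$, let $G_t$ be a graph with at most $e^{c_2n}$ vertices and no clique of more than $M$ vertices, and let $h_t:\mathbb R^n\to G_t$ be a random map. Suppose that for every motion $\phi$, with probability at least $1/2$, we have $h_t(\phi t)\sim h_t(\phi v)$ for all $t\in Y$. Then*
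$$\ell_*\Big(\Big\{\frac{t-v}{\|t-v\|}:\ t\in Y\Big\}\Big)^2\le C\log(2M).$$

*Proof.* Take $c_2=c_1/2$. We may assume that $M\le e^{c_2n}$. Put $\delta=(200M)^{-C_1}$.

We first show that if $G$ is one of the graphs and $h:S^{n-1}\to G$ is Borel, then
$$\sigma\big\{x:\ \sigma_x\{y:h(y)\not\sim h(x)\}<\delta\big\}\le\tfrac1{100}. \tag{7}$$
For a vertex $u$ let $A_u=\{y:h(y)\not\sim u\}$, and call $u$ light if $\sigma(A_u)<1/(200M)$. Choose a maximal clique among the light vertices. Every light vertex is equal or nonadjacent to a member of this clique. So the set of $x$ for which $h(x)$ is light is covered by at most $M$ sets $A_u$ with $u$ light, and has measure at most $1/200$. To each remaining vertex apply Lemma 5 with $a=\log(200M)$. The exceptional sets have total measure at most $2e^{(c_2-c_1)n}\le1/200$ if $n_0$ is large. This proves (7).

Let $z$ be uniform in a large ball and independent of $U$, and put $\phi(y)=z+U(y-v)$. The size of the ball, specified below, does not depend on the maps $h_t$. By Fubini's theorem we can fix these maps so that the adjacency event has probability at least $1/2$ in $(z,U)$. Write $t-v=r_tx_t$ with $r_t>0$ and $x_t\in S^{n-1}$, and set
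$$A_t(z)=\{\xi\in S^{n-1}:\ h_t(z+r_t\xi)\not\sim h_t(z)\}.$$
The adjacency event says precisely that $Ux_t\notin A_t(z)$ for all $t$.

Fix $t$ and put $r=r_t/\sqrt2$. Let $(x,y)$ be a uniform orthonormal pair independent of $z$, and let $o=z-rx$. Then $\xi=(y-x)/\sqrt2$ is uniform on the sphere, $z=o+rx$, and $z+r_t\xi=o+ry$. Hence
$$\sigma(A_t(z))=\mathbb E[q(o,x)\mid z],\qquad\text{where}\quad q(o,x)=\sigma_x\{y:\ h_t(o+ry)\not\sim h_t(o+rx)\}.$$
Take the ball so large that, for every $t\in Y$, the law of $(o,x)$ is within $1/100$ in total variation of the product law of $(z,x)$. By (7), $\mathbb P(q(o,x)<\delta)\le1/50$. Markov's inequality now gives
$$\mathbb P\big(\sigma(A_t(z))\ge\delta/2\big)\ge24/25. \tag{8}$$

Let $\ell=\ell_*(\{x_t:t\in Y\})$, and let $\ell(z)\le\ell$ be the same quantity computed over those $t$ for which $\sigma(A_t(z))\ge\delta/2$. For each $g$, apply (8) to an index maximizing $|\langle g,x_t\rangle|$. This gives $\mathbb E\,\ell(z)\ge\frac{24}{25}\ell$, and therefore $\mathbb P(\ell(z)<\ell/2)\le2/25$. Conditioning on $z$ and applying Theorem 4, we conclude that
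$$\frac12\le\frac2{25}+\frac2\delta\exp\big(1-c_0\ell^2/4\big).$$
This gives $\ell^2\le C\log(2M)$. ∎

Here is the reconstruction theorem. Its substance is the lower bound. The upper bound combines Theorem 2 with rounding and the random binning of Slepian and Wolf [23]; see [5] for a related quantizer.

**Theorem 8.** *Let $T\subset\mathbb R^n$ be compact, of diameter $\Delta$, and let $0<\rho\le\Delta$. Then*
$$c\,H(T,3\rho)\le B(T,\rho)\le C\,H(T,\rho/4)\log(2\Delta/\rho).$$
*If $T$ is connected, and in particular if it is star-shaped, then*
$$c\,H(T,3\rho)\le B(T,\rho)\le C\,H(T,\rho/4).$$
*The upper bounds are attained by rounding and hashing the measurements of Theorem 2, for any isotropic $\psi_2$ distribution, with $C$ depending only on $\alpha$.*

*Proof.* Let $f$ be an oblivious encoder of accuracy $\rho$ with $M$ values. Then $M\ge N(T,\rho)\ge2$, which accounts for the entropy term. For $v\in T$, let $S_v$ consist of the vectors $(t-v)/\|t-v\|$ with $t\in T$ and $\|t-v\|\ge\rho$. We have
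$$\ell_*(S_v)^2\le C\log M. \tag{9}$$
If $n<n_0$ or $M>e^{c_2n}$, this follows from $\ell_*(S_v)^2\le n$. Otherwise apply Proposition 7 to the finite subsets of $\{t\in T:\|t-v\|\ge\rho\}$, with $h_t=f$ and $G_t$ the complete graph on $M$ vertices.

Let $T_0$ be a maximal $\rho$-separated subset of $T$, so that $|T_0|\le M$. By (9) and Gaussian concentration, $S=\bigcup_{v\in T_0}S_v$ satisfies
$$\ell_*(S)\le\max_{v\in T_0}\ell_*(S_v)+\sqrt{2\log M}\le C\sqrt{\log M}.$$
Given $s,t\in T$ with $\|s-t\|\ge3\rho$, choose $s',t'\in T_0$ within $\rho$ of $s,t$, and write
$$s-t=(s-t')+(t'-s')+(s'-t).$$
Each summand has length at least $\rho$, so its direction lies in $S\cup(-S)$. The three lengths add up to at most $5\|s-t\|$. Thus $\ell_*(\Sigma_{3\rho}(T))\le5\ell_*(S)$, which completes the lower bound.

For the upper bounds let $k=\lceil4C(\alpha)\ell_*(\Sigma_{\rho/4}(T))^2\rceil$ and $A=\Gamma/\sqrt k$. Partition $\mathbb R^k$ into the Voronoi cells of a maximal $\rho/5$-separated set. Each cell has diameter less than $\rho/2$. By comparison of volumes, a ball of radius $R$ meets at most $(3+10R/\rho)^k$ cells. Give the cells independent uniform labels in $\{1,\dots,M\}$, and let $f(x)$ be the label of the cell containing $Ax$.

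All the parameters are invariant under motions, so we may write $T$ for $\phi T$. By Theorem 2, with probability at least $3/4$,
$$\tfrac12\|s-t\|\le\|A(s-t)\|\le\tfrac32\|s-t\|\qquad(s,t\in T,\ \|s-t\|\ge\rho/4).$$
On this event, points at distance at least $\rho$ fall into different cells.

If $\|s-t\|<\rho/4$, choose $u\in T$ with $\|s-u\|\ge\rho/2$. The displayed estimate applies to both $s-u$ and $t-u$. Hence $AT$ has diameter at most $3\Delta$, and meets at most $L=(3+30\Delta/\rho)^k$ cells. If $T$ is connected, we can arrange that $\|s-u\|=\rho/2$, and then $\|A(s-t)\|\le2\rho$. In that case $AT$ is covered by $N(T,\rho/4)$ balls of radius $2\rho$, and we may take $L=23^kN(T,\rho/4)$.

In either case let $M=\lceil2L^2\rceil$. The cells met by $AT$ then have distinct labels with conditional probability at least $3/4$. So $f$ is an oblivious encoder of accuracy $\rho$ with the stated number of bits. ∎

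We now consider real-valued data. Some form of stability must be assumed, since there is a Borel injection of $\mathbb R^n$ into $\mathbb R$. We assume the property behind the robust reconstruction in [17]: the distance between the data of $t$ and of $v$ is comparable to $\|t-v\|$.

**Theorem 9.** *Let $T\subset\mathbb R^n$ be arbitrary, let $v\in T$, and put*
$$\ell=\ell_*\big(\{(t-v)/\|t-v\|:\ t\in T,\ t\ne v\}\big).$$
*Let $f$ be a random map from $\mathbb R^n$ into a normed space $E$ of dimension $k\ge1$, and let $D\ge1$. Suppose that for every motion $\phi$, with probability at least $1/2$,*
$$\|t-v\|\le\|f(\phi t)-f(\phi v)\|_E\le D\,\|t-v\|\qquad\text{for all } t\in T .$$

*(i) Then $k\ge c\,\ell^2/\log(2D)$.*

*(ii) If $E$ is Euclidean, $D=1+\varepsilon$ with $0<\varepsilon\le1/2$, and $\ell^2\ge C\log(1/\varepsilon)$, then*
$$k\ge\frac{c\,\min\{n,\ \ell^2/\varepsilon^2\}}{\log(1/\varepsilon)} .$$

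For comparison, a linear map achieves distortion $1+\varepsilon$ with $\min\{n,C\ell^2/\varepsilon^2\}$ coordinates, by Theorem 2. If the estimate is required only for $\|t-v\|\ge\rho$, as in [17], one applies Theorem 9 to the set consisting of $v$ and those points.

*Proof.* By a theorem of Rogers [22], every finite-dimensional normed space contains a lattice whose covering radius is at most $3/2$ times its minimal distance. Take such a lattice $\Lambda\subset E$ with minimal distance $10D$. Let $\eta=1/10$ in case (i) and $\eta=\varepsilon/10$ in case (ii).

The torus $E/\Lambda$, with the quotient metric, has an $\eta$-net $G$ of at most $(1+30D/\eta)^k$ points. Join two points of $G$ when their distance lies in $[1-2\eta,D+2\eta]$. Let $h_t(x)$ be a point of $G$ nearest to $f(x)/\|t-v\|$ modulo $\Lambda$, with ties broken in a fixed order. The quotient map preserves distances that are at most $5D$. So the hypothesis gives $h_t(\phi t)\sim h_t(\phi v)$ for all $t\ne v$, with probability at least $1/2$.

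If $n<n_0$ or $|G|>e^{c_2n}$, then $n\le Ck\log(D/\eta)$ and both conclusions follow. Otherwise Proposition 7 gives $\ell^2\le C\log(2M)$, where $M$ is the largest size of a clique in $G$. The bound $M\le|G|$ proves (i), and with it (ii) for $\varepsilon>1/100$.

For $\varepsilon\le1/100$ we estimate $M$ by Alon's rank argument [1]. Lift a largest clique to points $z_1,\dots,z_M\in E$ within distance $D+2\eta$ of $z_1$. Their mutual distances are less than $5D$, so they equal the distances in the torus. The matrix $(1-\|z_i-z_j\|^2)$ has unit diagonal, off-diagonal entries of modulus at most $4\varepsilon$, and rank at most $k+2$.

Let $p=\lceil1000\varepsilon^2k\rceil$, and let $R$ be the rank of the entrywise $p$-th power of this matrix. Then
$$R\le\binom{k+1+p}{p}\le\big(e(1+2k/p)\big)^p\le\tfrac12(4\varepsilon)^{-2p}.$$
The squared trace of a symmetric matrix is at most its rank times its squared Hilbert–Schmidt norm. Therefore
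$$M^2\le R\big(M+M^2(4\varepsilon)^{2p}\big)\le RM+M^2/2 ,$$
so that $M\le2R\le(4\varepsilon)^{-2p}$. We obtain $\ell^2\le C(1+\varepsilon^2k)\log(1/\varepsilon)$, which gives (ii). ∎

**Remark 3.** The logarithm in (ii) cannot be removed. Fix a large integer $d$, let $q\ge2d$ be prime, and let $T$ be the standard basis of $\mathbb R^n$ with $n=q^d$. Then $\ell^2$ is of order $d\log q$. The normalized indicators of the graphs of polynomials of degree at most $d$ over $\mathbb F_q$ are $q^{d+1}$ unit vectors in $\mathbb R^{q^2}$, with mutual scalar products in $[0,d/q]$. Partition $\mathbb R^n$ into cubes of diameter one. Assign to each cube, independently and uniformly, one of these vectors multiplied by $(1-d/q)^{-1/2}$. With probability at least $1-1/q$, this map satisfies the hypothesis with $\varepsilon=d/q$. As $q\to\infty$, its dimension $q^2$ is smaller than $\min\{n,\ell^2/\varepsilon^2\}$ by a factor of order $\log(1/\varepsilon)$.

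For maps that preserve all pairwise distances in $T$, Theorem 9 applies at every $v$. We have not proved that in this case $\ell$ can be replaced by the width of the set of all chord directions.

Finally, Sudakov's inequality states that $\rho\sqrt{\log N(T,\rho)}\le C\ell_*(T-T)$, and it cannot be reversed in general. Its oblivious version can.

**Corollary 10.** *For every compact $T\subset\mathbb R^n$ of diameter $\Delta>0$,*
$$c\,\ell_*(T-T)\le\frac{\Delta}{12}\sqrt{B(T,\Delta/12)}\le\sup_{\rho>0}\rho\sqrt{B(T,\rho)}\le C\,\ell_*(T-T).$$

*Proof.* Every element of $T-T$ is a sum of at most two chords with lengths in $[\Delta/4,\Delta]$. Hence $\ell_*(T-T)\le2\Delta\,\ell_*(\Sigma_{\Delta/4}(T))$, and the first inequality follows from Theorem 8.

For the last one, note that $B(T,\rho)=0$ if $\rho>\Delta$. Otherwise apply Theorem 8 to the convex hull $T'$ of $T$, which is connected and satisfies $\ell_*(T'-T')=\ell_*(T-T)$. Both terms of $H(T',\rho/4)$ are at most $C\ell_*(T-T)^2/\rho^2$, the first by Sudakov's inequality and the second by definition. ∎

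For example, fix $1<p<2$ and $0<\rho\le1/6$, and let $T$ be the unit ball of $\ell_p^n$. An encoder that knows the basis needs only $O(\log n)$ bits, since it can send the few large coordinates. By Corollary 10, the best oblivious encoder needs a number of bits of order $n^{2-2/p}$.
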